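# On the Iteration Complexity of Maximum Mean Discrepancy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit generative models are often fitted by gradient descent (GD) on the Maximum Mean Discrepancy (MMD). Alon, Globerson and Wiesel proved that, for a Gaussian with rank-one covariance, this objective has no bad local minima and only strict saddles. We show that their result cannot be upgraded to an efficient convergence guarantee. Let $\lambda$ be the ratio of the signal variance to the kernel width. In their model, randomly initialized GD in dimension $d$ takes $\Theta(\log d)$ iterations if $\lambda<7$ and $\Theta(d^{3\gamma/2})$ if $\lambda>7$, with an explicit exponent $\gamma\sim\sqrt{\lambda/8}$. For large rank $r$ the threshold is $\lambda=1$. Above it GD still converges, but after a number of iterations that is doubly exponential in $r$. The cause is the length of the trajectory, and no choice of step sizes removes it.

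## 1 Introduction

Many generative models are easy to sample from but have no usable likelihood. They are trained by comparing generated data with real data, and MMD (Gretton et al., 2012) is a standard way to make the comparison. The resulting objective is non-convex, so one would like to know whether gradient methods minimize it, and at what cost.

Alon, Globerson and Wiesel (2021) addressed the first question through the landscape. One of their models is a Gaussian with unknown rank-one covariance, a basic case in which maximum likelihood is unavailable. They showed that every critical point is a global minimum or has a direction of negative curvature. By Lee et al. (2016), a limit of randomly initialized GD is then almost surely a global minimum. They also noted that gradients vanish at large parameter values.

This paper addresses the second question. One might hope that the flat region far from the origin is harmless, since a sensible initialization lies nowhere near it. We show that GD travels there by itself. One term of the MMD rewards the model for spreading out, and another rewards it for overlapping with the data. When the model subspace is nearly orthogonal to the true one and the kernel is narrow, the first term dominates. The model then inflates much faster than it rotates, and it shrinks back only after it has aligned.

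**Our contribution:** We analyze GD on the population loss and prove the following.

- In rank one, we determine the iteration count up to constants at every bandwidth (Theorem 1). Logarithmic convergence ends exactly where the saddles found by Alon et al. cease to exist.
- In rank $r$, we prove a lower bound for arbitrary targets and step sizes (Theorem 2). For isotropic targets we find the threshold beyond which the cost is doubly exponential in $r$, and we prove an upper bound of the same form (Theorem 3).
- In rank one, the obstruction survives momentum, isotropic noise, and every Gaussian scale-mixture kernel that is integrable along lines. Smooth non-integrable kernels avoid it (Theorem 4). Natural gradient descent fails to converge at all (Theorem 5).

### 1.1 Related Work

The closest work is Alon et al. (2021), which gives no rate for the covariance model. Logarajah et al. (2026) prove landscape results for weighted particles on the line. Briol et al. (2019) proposed natural gradient descent for MMD estimation. Kang et al. (2026) prove asymptotic convergence of a preconditioned method with a decreasing bandwidth, under conditions on its trajectory. For our models their preconditioner is a multiple of the identity, so Theorem 2 covers their method when its initial bandwidth is small. We know of no earlier iteration lower bound for a parametric MMD problem with a benign landscape.

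Narrow kernels are known to cause other difficulties. The MMD can be exponentially small in high dimension (Reddi et al., 2014), and nonparametric MMD flows can stall (Arbel et al., 2019). Rosenzweig et al. (2026) give obstructions to uniform rates for such flows even with energy kernels. A small gradient can be offset by a large step size. Our bounds on the size of the iterates hold for all step sizes.

Du et al. (2017) constructed a strict saddle function on which GD takes exponential time; see also Zuo (2020). Those functions are built from chains of saddles, and the noise injection of Jin et al. (2017) makes them easy. Li et al. (2021) constructed a decision process on which softmax policy gradient is doubly exponentially slow in the horizon. Gupta et al. (2019) study path lengths of GD for general function classes. Our objective is the ordinary MMD between two Gaussians.

Two ideas below have precedents. We track the ratio between the signal component and the orthogonal component, as Chen et al. (2019) do for phase retrieval. The role of kernel tails resembles their role for Stein discrepancies in Gorham and Mackey (2017).

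## 2 Problem Setup

Let $P_A=\mathcal N(0,AA^T+\varepsilon^2I)$, where $A\in\mathbb R^{d\times r}$, $d\ge 2r$, and $\varepsilon\ge0$ is known. The data follow $P_{A^*}$, and $\Sigma^*=A^*A^{*T}$ has rank $r$. The loss is

$$\mathrm{MMD}(A)=\mathbb E\,k(\xi,\xi')+\mathbb E\,k(\chi,\chi')-2\,\mathbb E\,k(\xi,\chi),$$

with independent $\xi,\xi'\sim P_A$ and $\chi,\chi'\sim P_{A^*}$. Except in Theorem 4, $k(\xi,\chi)=e^{-\|\xi-\chi\|^2/2\sigma^2}$. The case $r=1$ is the model in Theorem 2 of Alon et al. We write $|\cdot|$ for determinants and $\|\cdot\|$ for operator norms.

Call $\sigma^2+2\varepsilon^2$ the *effective width*, and measure $A$ and $A^*$ in units of its square root. For $\xi\sim\mathcal N(0,\Sigma)$ we have $\mathbb E e^{-\|\xi\|^2/2\sigma^2}=|I+\Sigma/\sigma^2|^{-1/2}$. Hence, up to an additive constant and a positive factor that we absorb into the step size, the loss is

$$f(A)=\tfrac12\alpha-\beta,\qquad \alpha=|G|^{-1/2},\qquad \beta=|M|^{-1/2}|H|^{-1/2},$$

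where $M=I+\Sigma^*$, $G=I+2A^TA$ and $H=I+A^TM^{-1}A$. Differentiating gives

$$-\nabla f(A)=\alpha AG^{-1}-\beta M^{-1}AH^{-1}.\tag{1}$$

Each term has norm at most $1/2$, so $\|\nabla f\|\le1$. GD is the iteration $A_{t+1}=A_t-\eta_t\nabla f(A_t)$ with $\eta_t\ge0$. From now on a prime denotes the next iterate, and $\Delta$ denotes the change in one step.

In coordinates adapted to the range of $\Sigma^*$ and its complement, write $A=\binom XY$ with $X\in\mathbb R^{r\times r}$, and $M=\mathrm{diag}(M_0,I)$.

**Definition 1.** Fix $\delta\in(0,1/2)$. The *recovery time* $T$ is the first $t$ with $\|A_tA_t^T-\Sigma^*\|\le\delta\|\Sigma^*\|$. The *radius* of the run is $R=\sup_{t\le T}\|A_t\|$. The *slope* of $A$ is $z=\max_{e\ne0}\|Xe\|/\|Ye\|$, with $z=\infty$ if $Y$ has rank less than $r$.

Recovery requires $z>1$. Indeed, if $z\le1$, a top unit eigenvector of $\Sigma^*$ has a component of squared length at least $1/2$ orthogonal to the range of $A$. Testing in that direction gives $\|AA^T-\Sigma^*\|\ge\|\Sigma^*\|/2$.

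*Random initialization* means $A_0=sQ$, where $s>0$ is fixed and $Q$ is uniform among matrices with orthonormal columns. The target is *isotropic* if its nonzero eigenvalues all equal some $\lambda$, which always holds in rank one. In the original units,

$$\lambda=\frac{\|A^*\|^2}{\sigma^2+2\varepsilon^2},\qquad\text{and we put } B=1+\lambda .$$

Suppose the target is isotropic and $A_0^TA_0=s^2I$. Then $X_0^TX_0$ and $Y_0^TY_0$ commute. After orthogonal changes of basis, which commute with GD, we may take $X=\mathrm{diag}(x_i)$ and $Y=\mathrm{diag}(y_i)$ padded with zero rows, with $x_i,y_i\ge0$. Put

$$g_i=1+2x_i^2+2y_i^2,\qquad h_i=B+x_i^2+By_i^2 .$$

Then $\alpha=\prod_i g_i^{-1/2}$ and $\beta=\prod_i h_i^{-1/2}$. By (1), GD preserves the diagonal form and reads

$$x_i'=x_i(1+\eta u_i),\quad y_i'=y_i(1+\eta v_i),\qquad u_i=\frac{\alpha}{g_i}-\frac{\beta}{h_i},\quad v_i=\frac{\alpha}{g_i}-\frac{B\beta}{h_i}.\tag{2}$$

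Set $w_i=u_i-v_i=\lambda\beta/h_i$. Directly from the definitions,

$$|u_i|,|v_i|\le1,\quad 0<w_i<1,\quad \frac1B\le\frac{g_i}{h_i}\le2,\quad g_i-h_i=x_i^2-\lambda-(\lambda-1)y_i^2.\tag{3}$$

## 3 Theoretical Results

We treat rank one in Section 3.1 and general rank in Section 3.2. Section 3.3 asks whether a different kernel or optimizer helps.

### 3.1 Gaussian with Rank-One Covariance

Write $a$ for $A$ and drop the index $i$, so that $z=x/y$. The saddles found by Alon et al. lie at $x=0$ and $y^2=(B^{1/3}-1)/(2-B^{1/3})$. They move to infinity as $\lambda\uparrow7$. For $\lambda\ge7$ the only critical points are the local maximum at the origin and the two global minima. This simpler landscape is the harder one to descend.

**Theorem 1.** *Let $r=1$. Fix $\lambda,s>0$ and a constant step size $0<\eta\le1/(16B)$, and define*

$$\gamma=\frac{B}{\lambda}\left(\sqrt{B/8}-1\right).$$

*If $\|a_0\|=s$ and $z_0>0$, then GD converges to a global minimum. As $z_0\to0$, the following orders hold, with constants depending only on $\lambda,s,\eta,\delta$.*

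| | $R$ | $T$ | $T$ under random initialization |
|---|---|---|---|
| $\lambda<7$ | $1$ | $\log(1/z_0)$ | $\log d$ |
| $\lambda=7$ | $\log^{1/2}(1/z_0)$ | $\log^{5/2}(1/z_0)$ | $\log^{5/2}d$ |
| $\lambda>7$ | $z_0^{-\gamma}$ | $z_0^{-3\gamma}$ | $d^{3\gamma/2}$ |

*The last column holds with probability at least $0.99$ for all large $d$.*

*Proof.* Convergence is Lemma 6 in the appendix. The last column follows from the previous one, because $\sqrt d\,z_0$ converges in law to $|\mathcal N(0,1)|$.

We start with one-step estimates. Near the origin $u,v>0$, and no step shrinks the norm by more than half. Hence $\|a_t\|\gtrsim1$ for all $t$. By (3), $w\asymp g^{-3/2}$ and $|u|,|v|\lesssim w$. Moreover,

$$\frac vw=\frac{(h/g)^{3/2}-B}{\lambda},\qquad \frac hg=\frac B2+\frac{B-2\lambda x^2}{2g}.$$

The mean value theorem therefore gives

$$\frac vw=\gamma+\theta\,\frac{B-2\lambda x^2}{g},\qquad \theta\asymp1 .\tag{4}$$

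Let $\tau=\Delta\log z=\log(1+\eta u)-\log(1+\eta v)$. Applying the mean value theorem to the logarithm,

$$\tau\asymp g^{-3/2},\qquad \Delta\log y=\tilde\theta\,\frac vw\,\tau,\qquad \tilde\theta\asymp1,\quad\tilde\theta=1+O(g^{-3/2}).\tag{5}$$

In particular, $z$ increases. If $\lambda>7$, then $\gamma>0$. Since $x^2/g\le z^2$, equation (4) provides a constant $\zeta\in(0,1]$ such that

$$v\ge\gamma w/2\quad\text{whenever } z\le\zeta .\tag{6}$$

If $\lambda\le7$, set $\zeta=1$. Let $T_1\le T$ be the first time that $z\ge\zeta$, and put $\ell=\log(1/z_0)$. Then $\sum_{t<T_1}\tau_t=\ell+O(1)$, and $g\asymp y^2\asymp\|a\|^2$ up to time $T_1$.

*Case $\lambda>7$.* Before time $T_1$, (5) and (6) give $\Delta\log y\asymp\tau$, so $y$ increases. By (4) and (5),

$$\Delta\log y=\gamma\tau+O\big(\tau y^{-2}+\tau z^2\big).$$

The errors sum to $O(1)$, by comparison with $\int_{y_0}^\infty y^{-3}dy$ and $\int_0^2z\,dz$. Thus $y_{T_1}\asymp z_0^{-\gamma}$. Also $\Delta(y^3)\asymp y^3\tau\asymp1$, so $T_1\asymp z_0^{-3\gamma}$.

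*Case $\lambda<7$.* Now $\gamma<0$, so by (4) $y$ decreases whenever it exceeds a constant. Hence $y\asymp1$, $\tau\asymp1$ and $T_1\asymp\ell$.

*Case $\lambda=7$.* Now $\gamma=0$. By (4) and (5), $\Delta(y^2)$ equals $\tau(4-7x^2)$ times a positive factor of order one. It follows that $y^2\lesssim\ell$, so $\tau\gtrsim\ell^{-3/2}$ and $T_1\lesssim\ell^{5/2}$. While $z\le z_0^{1/2}$ we have $x^2\lesssim z_0\ell=o(1)$, and therefore $y^2\gtrsim\log(z/z_0)$. On the stretch $z_0^{3/4}\le z\le z_0^{1/2}$ this gives $y^2\asymp\ell$. That stretch alone takes order $\ell^{5/2}$ steps.

Appendix A.1 shows that after time $T_1$ the norm stays $O(\|a_{T_1}\|)$, and that $T-T_1=O(\|a_{T_1}\|^3)$. This completes all three cases. ∎

Since $\gamma\sim\sqrt{\lambda/8}$, no bound polynomial in $d$ and $\lambda$ holds for this benign landscape. At $\lambda=199$ the iteration count already grows faster than $d^6$.

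### 3.2 Gaussian with Rank-$r$ Covariance

In higher rank the imbalance between inflation and rotation is a ratio of determinants, so it can be exponential in $r$. The next bound is deterministic and allows any target.

**Theorem 2.** *Let $0<z_0\le\zeta\le1$, $\omega=2(1+\zeta^2)$ and $m_0=\lambda_{\min}(Y_0^TY_0)$. Suppose that*

$$\Gamma:=\frac{|I+\Sigma^*|^{1/2}}{\omega^{r/2}\,(\omega+1/m_0)}-1>0 .$$

*Then every sequence of step sizes $\eta_t\ge0$ that achieves recovery satisfies*

$$R\ \ge\ \sqrt{m_0}\,(\zeta/z_0)^{\Gamma},\qquad T\ \ge\ \Gamma\log(\zeta/z_0).$$

*The same holds if each step uses its own effective width $c_t\in(0,1]$, chosen arbitrarily.*

*Proof.* Put $N=\alpha G^{-1}-\beta H^{-1}$ and $E=I-M_0^{-1}$, so that $\|E\|\le1$. By (1),

$$Y'=Y(I+\eta N),\qquad X'=X(I+\eta N)+\eta\beta EXH^{-1}.$$

The columns of $Y$ stay in the range of $Y_0$, so we may regard $Y$ as an $r\times r$ matrix. Let $S=YY^T$ and $m=\lambda_{\min}(S)$. Consider an iterate with $z\le\zeta$ and $m\ge m_0$. Set $Z=XY^{-1}$, so that $\|Z\|=z$. Then $G=Y^T\hat GY$ and $H=Y^T\hat HY$, where

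$$\hat G=S^{-1}+2(I+Z^TZ),\qquad \hat H=S^{-1}+I+Z^TM_0^{-1}Z .$$

These matrices satisfy

$$\hat G\preceq\omega\hat H,\qquad \hat G\preceq(\omega+1/m_0)I,\qquad \hat H\succeq I.\tag{7}$$

The first inequality gives $\alpha/\beta\ge|M|^{1/2}\omega^{-r/2}$. With the other two it follows that

$$\hat N:=YNY^T=\alpha\hat G^{-1}-\beta\hat H^{-1}\succeq\Gamma\beta I .$$

Hence $Y'=(S+\eta\hat N)Y^{-T}$ is invertible, and

$$S'=(S+\eta\hat N)S^{-1}(S+\eta\hat N)\succeq S+2\eta\hat N,$$

$$Z'=Z+\eta\beta\,EZ\hat H^{-1}(S+\eta\hat N)^{-1}.$$

With $\theta=\eta\Gamma\beta/m$, these imply

$$m'\ge m(1+2\theta),\qquad z'\le z\exp\Big(\frac1\Gamma\cdot\frac{\theta}{1+\theta}\Big).$$

In particular $m'\ge m_0$, so by induction the estimates apply until the slope first exceeds $\zeta$. This happens at some time $t\le T$. For every $\theta\ge0$ we have $\theta/(1+\theta)\le\min\{1,\frac12\log(1+2\theta)\}$. Multiplying over the steps gives

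$$\Gamma\log(\zeta/z_0)\le\min\big\{t,\ \tfrac12\log(m_t/m_0)\big\}.$$

Both claims follow, since $\|A_t\|\ge\sqrt{m_t}$.

For a step of effective width $c\le1$, formula (1) holds up to a positive factor with $M=I+\Sigma^*/c$, $G=cI+2A^TA$ and $H=cI+A^TM^{-1}A$. This replaces $S^{-1}$ by $cS^{-1}$ in $\hat G$ and $\hat H$. The inequalities (7) remain valid and $|M|$ can only increase, so the proof is unchanged. ∎

If the step sizes are at most $\eta$, then $\eta T\ge R-\|A_0\|$. The same holds for normalized GD with steps of length at most $\eta$. Taking $r=1$, $\zeta=1$, $z_0\le1/2$ and $m_0\ge1$ gives $R\ge2^{\sqrt B/10-1}$. Thus the model of Alon et al. requires time exponential in $\sqrt\lambda$ even in the plane.

We next show that GD does converge in higher rank, and we locate the threshold.

**Theorem 3.** *Fix $\lambda,s>0$, and consider an isotropic target with random initialization. There are $\kappa,C>0$, depending only on $\lambda,s,\delta$, such that for $r\ge C$ and $d\ge Cr$ the following holds with probability at least $1-3e^{-r/2}-1/d$. For every constant step size $0<\eta\le1/(16Br)$, we have $A_tA_t^T\to\Sigma^*$, and:*

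*(a) If $\lambda\le1$, then $R\le d^{C}$ and $\eta T\le d^{Cr}$.*

*(b) If $\lambda>1$, then both $R$ and $\eta T$ lie between $(d/r)^{e^{\kappa r}}$ and $d^{\,e^{Cr}}$.*

*In case (b), every sequence of step sizes that achieves recovery has $R\ge(d/r)^{e^{\kappa r}}$ and $T\ge e^{\kappa r}$.*

*Proof.* Appendix A.2 shows that, for $d\ge100r$ and with the stated probability, the initial point satisfies

$$z_0\le4\sqrt{r/d},\qquad \min_i x_i\ge s/(3d^3).\tag{8}$$

Let $\lambda>1$ and choose $\zeta\in(0,1]$ with $\omega<B$. If $d/r\ge(4/\zeta)^4$, then $\zeta/z_0\ge(d/r)^{1/4}$ and $m_0=s^2/(1+z_0^2)\ge s^2/2$. Consequently

$$\Gamma\ge\frac{(B/\omega)^{r/2}}{4+2/s^2}-1,$$

which grows exponentially in $r$. All the lower bounds follow from Theorem 2 and the inequality $\eta T\ge R-s$.

For the upper bounds we apply Lemma 6 and use its notation. By (8), initially $1+p_i\le9d^6$, and both $\Phi$ and $\Psi_\mu$ are $O(r\log d)$. Hence $L_0\le d^{O(1)}$ if $\lambda\le1$, and $\log L_0=O(B^{r/2}r\log d)$ if $\lambda>1$. The lemma gives convergence and the stated upper bounds. ∎

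The effect is visible at modest sizes. Take $\varepsilon=0$, $\sigma=1$, $d=1600$ and $r=16$, and let the target have standard deviation $4$ in each of its directions. Initialize randomly at the correct scale $s=4$. With probability above $0.999$ we have $z_0\le1/2$ and $m_0\ge1$. Theorem 2 with $\zeta=1$ then gives $\Gamma\ge(17/4)^8/5-1>21000$. Whatever the step sizes, the exact iterates must exceed norm $2^{21000}$ before recovery. Double precision overflows at $2^{1024}$.

### 3.3 Other Kernels and Other Optimizers

We return to rank one. For the next theorem let $\varepsilon=0$, work in the original units with $\lambda=\|a^*\|^2$, and set $f=\frac12\mathrm{MMD}$. Consider the kernels

$$k(\xi,\chi)=\int e^{-\|\xi-\chi\|^2/2\sigma^2}\,d\nu(\sigma),$$

where $\nu$ is a probability measure on $(0,\infty)$. Such a kernel is integrable along lines exactly when $\int\sigma\,d\nu<\infty$. This holds for finite sums of Gaussian kernels and for the Laplace and Matérn kernels. For $(1+\|\xi-\chi\|^2)^{-p}$ it holds exactly when $p>1/2$.

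**Theorem 4.** *Let $0<z_0\le1$. If $\int\sigma\,d\nu<\infty$, then*

$$\Gamma_k:=\frac{\int\sigma\,d\nu}{8\int\sigma(1+\lambda/\sigma^2)^{-1/2}\,d\nu}-1$$

*tends to infinity with $\lambda$. Whenever $\Gamma_k\ge1$, the following hold.*

*(a) (Momentum.) Let $a_{t+1}=a_t-\sum_{j\le t}\eta_{tj}\nabla f(a_j)$ with arbitrary $\eta_{tj}\ge0$. If $T<\infty$, then $R\ge y_0z_0^{-\Gamma_k}$.*

*(b) (Noise.) Let $d\ge10$ and $a_{t+1}=a_t-\eta_t\nabla f(a_t)+e_t$. Suppose $\eta_t\ge0$ is determined by the past, and the conditional law of $e_t$ given the past is rotation invariant. Then for every $\rho>0$,*

$$\Pr(T<\infty,\ R\le\rho y_0)\le\big(z_0^2+2\Gamma_k/d\big)\,\rho^{2/\Gamma_k}.$$

*Conversely, suppose $\int\sigma\,d\nu=\infty$ and $m=\int\sigma^{-2}d\nu<\infty$. Then, for every $\lambda$ and every constant step size $0<\eta\le1/(2m)$, GD satisfies $\|a_t\|\le C$ and $z_t\ge z_0e^{t/C}$. Here $C$ depends only on $\nu,\lambda,\eta$ and $\|a_0\|$.*

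*Proof.* Dominated convergence gives $\Gamma_k\to\infty$. Put

$$B_\sigma=1+\frac{\lambda}{\sigma^2},\qquad g_\sigma=1+\frac{2x^2+2y^2}{\sigma^2},\qquad h_\sigma=B_\sigma+\frac{x^2+B_\sigma y^2}{\sigma^2}.$$

Rescaling (2) and integrating over $\sigma$ gives $-\nabla f=(xu,yv)$, where $u=U-V$, $v=U-W$ and

$$U=\int\frac{d\nu}{\sigma^2g_\sigma^{3/2}},\qquad V=\int\frac{d\nu}{\sigma^2h_\sigma^{3/2}},\qquad W=\int\frac{B_\sigma\,d\nu}{\sigma^2h_\sigma^{3/2}}.$$

The integrands are at most $y^{-2}$, which justifies differentiating under the integral when $y>0$.

If $z\le1$, then $g_\sigma\le4(1+y^2/\sigma^2)$ and $h_\sigma\ge B_\sigma(1+y^2/\sigma^2)$. Thus

$$U\ge\frac18\int\frac{\sigma\,d\nu}{(\sigma^2+y^2)^{3/2}},\qquad W\le\int\frac{B_\sigma^{-1/2}\,\sigma\,d\nu}{(\sigma^2+y^2)^{3/2}}.$$

The function $B_\sigma^{-1/2}$ increases with $\sigma$, while $(\sigma^2+y^2)^{-3/2}$ decreases. Chebyshev's association inequality for the measure $\sigma\,d\nu$ gives $U\ge(1+\Gamma_k)W$. With $b=1/\Gamma_k\le1$, we conclude that

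$$0<v\le u\le(1+b)v\quad\text{whenever } z\le1.\tag{9}$$

Let $T_1\le T$ be the first time that $z>1$.

(a) The iterates stay in the plane spanned by $a_0$ and $a^*$. Let $\bar z_t=\max_{j\le t}z_j$. For $t<T_1$, (9) gives $\Delta y\ge0$ and $0\le\Delta x\le(1+b)\bar z_t\Delta y$. By Bernoulli's inequality,

$$x'\le\bar z_t\big(y+(1+b)\Delta y\big)\le\bar z_t\,y\,(y'/y)^{1+b}.$$

So $\bar z_ty_t^{-b}$ does not increase, and $y_{T_1}\ge y_0z_0^{-1/b}$.

(b) Let $x$ be the signed coordinate along $a^*$, and let $y$ be the norm of the other $d-1$ coordinates. Set $\kappa=2/(bd)$ and

$$F(a)=(z^2+\kappa)y^{-2b}=x^2y^{-2-2b}+\kappa y^{-2b},$$

with $F=+\infty$ on the line $y=0$. By (9) and Bernoulli's inequality, a gradient step from a point with $z\le1$ does not increase $zy^{-b}$ or decrease $y$. It therefore does not increase $F$.

For $y>0$, the Laplacian of $F$ is

$$2\big[1-\kappa b(d-3-2b)\big]y^{-2-2b}-(2+2b)(d-5-2b)\,x^2y^{-4-2b}\le0,$$

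because $d-3-2b\ge d/2$ and $d-5-2b>0$. Also, $F$ is lower semicontinuous, and the local mean value inequality is trivial where $F=+\infty$. So $F$ is superharmonic on $\mathbb R^d$, and its mean over any sphere is at most its value at the center.

It follows that $F(a_{\min(t,T_1)})$ is a nonnegative supermartingale. On the event in (b), $F(a_{T_1})\ge(\rho y_0)^{-2b}$. The maximal inequality gives the claim.

The converse is proved in Appendix A.3. ∎

Part (a) includes the heavy-ball method and the query points of Nesterov's method. In part (b), when $z_0^2=O(1/d)$, recovery within radius $o(d^{\Gamma_k/2})y_0$ has vanishing probability under every noise schedule. This is consistent with Jin et al. (2017). Their method finds an approximate second-order stationary point, and for the Gaussian kernel every sufficiently distant point is one.

Finally, we return to the Gaussian kernel and the units of Section 2. Natural gradient descent (Briol et al., 2019) is the iteration $a'=a-\eta J(a)^{-1}\nabla f(a)$. Here $J(a)$ is the metric induced by the MMD: the mixed derivative in $a$ and $\tilde a$ of $\mathbb E_{\xi\sim P_a,\,\tilde\xi\sim P_{\tilde a}}k(\xi,\tilde\xi)$, taken at $\tilde a=a$.

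**Theorem 5.** *Let $r=1$, and fix $\lambda>7$ and $s>0$. Under random initialization, with probability tending to one as $d\to\infty$, natural gradient descent has $T=\infty$ for every sequence of nonnegative step sizes.*

*Proof.* The expected kernel is proportional to $[(1+\|a\|^2)(1+\|\tilde a\|^2)-(a^T\tilde a)^2]^{-1/2}$. Differentiating gives

$$J(a)\propto3g^{-5/2}aa^T+g^{-3/2}\big(\|a\|^2I-aa^T\big).$$

Up to a positive scalar, $J^{-1}$ keeps the radial component of a vector and multiplies its tangential component by $3/g$.

Write $x=n\sin\phi$ and $y=n\cos\phi$. The radial component of $-\nabla f$ is at least $nv$, and its tangential component is $nw\sin\phi\cos\phi$. Suppose that $n\ge s$ and $\phi\le\arctan\zeta$, with $\zeta$ as in (6). If the step has radial component $\varrho\ge0$, then its tangential component lies in $[0,\,3\phi\varrho/(\gamma n^2)]$. Hence $n'\ge n+\varrho$ and

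$$0\le\Delta\phi\le\frac{3\phi}{\gamma n^2}\cdot\frac{\varrho}{n+\varrho}\le\frac{3\phi}{\gamma s}\Big(\frac1n-\frac1{n'}\Big).$$

The last factor telescopes. By induction, $\phi_t\le\phi_0e^{3/(\gamma s^2)}$ for all $t$, provided this bound is at most $\arctan\zeta$. That condition holds with probability tending to one. The slope then never exceeds $1$. ∎

## 4 Conclusions

A landscape theorem tells us where GD can stop, but it says little about the route. For low-rank Gaussians, the route can be exponentially long in the signal-to-bandwidth ratio and doubly exponentially long in the rank. Any efficient version of the guarantee of Alon et al. must therefore restrict the kernel or change the method. For a Gaussian kernel in rank one, $O(\log d)$ iterations suffice exactly when $\sigma^2+2\varepsilon^2>\|a^*\|^2/7$. For isotropic targets of large rank, the doubly exponential regime is avoided exactly when $\sigma^2+2\varepsilon^2\ge\|A^*\|^2$.

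Our results concern the unconstrained population loss. They do not cover weight decay, coordinate-wise methods such as Adam, or the anisotropic noise produced by finitely many generated samples. We also do not claim that the $d^{O(r)}$ bound in Theorem 3(a) is tight.

## References

- I. Alon, A. Globerson, A. Wiesel (2021). On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452.
- M. Arbel, A. Korba, A. Salim, A. Gretton (2019). Maximum mean discrepancy gradient flow. arXiv:1906.04370.
- F.-X. Briol, A. Barp, A. Duncan, M. Girolami (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
- Y. Chen, Y. Chi, J. Fan, C. Ma (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Mathematical Programming*.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
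- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh (2017). Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.
- J. Gorham, L. Mackey (2017). Measuring sample quality with kernels. *ICML*.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola (2012). A kernel two-sample test. *JMLR*.
- C. Gupta, S. Balakrishnan, A. Ramdas (2019). Path length bounds for gradient descent and flow. arXiv:1908.01089.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan (2017). How to escape saddle points efficiently. arXiv:1703.00887.
- S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, Z. Chen (2026). A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht (2016). Gradient descent converges to minimizers. arXiv:1602.04915.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen (2021). Softmax policy gradient methods can take exponential time to converge. *COLT*.
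- T. J. Logarajah, J. Knoblauch, L. Sharrock (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.
- S. Reddi, A. Ramdas, B. Póczos, A. Singh, L. Wasserman (2014). On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. arXiv:1406.2083.
- M. Rosenzweig, D. Slepčev, L. Wang (2026). Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.
- S. Zuo (2020). Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513.

## A PROOFS OF MAIN RESULTS

### A.1 End of Proof of Theorem 1

Let $R_1=\|a_{T_1}\|\gtrsim1$. First follow the iterates from time $T_1$ until $z^2\ge2B$. On this stretch $\sum\tau=O(1)$, and $|\Delta\log y|\lesssim\tau$ by (5). So the norm stays of order $R_1$, we have $\tau\asymp R_1^{-3}$, and there are $O(R_1^3)$ steps.

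From then on $z^2\ge2B$, so $y\le x$ and, by (3), $g-h\ge x^2/2-\lambda$. While $x^2\ge4\lambda$, this gives $g-h\ge x^2/4\gtrsim g$. Hence $-u=h^{-3/2}-g^{-3/2}\gtrsim x^{-3}$, and each step decreases $x^3$ by at least a constant. After $O(R_1^3)$ steps we reach $x^2<4\lambda$.

At that point $x\asymp1$ and $y\le x$, because the norm is bounded below. The quantities $L$ and $\Phi$ of Lemma 6 are then $O(1)$. The lemma gives recovery within $O(1)$ more steps, with norm $O(1)$. ∎

### A.2 End of Proof of Theorem 3

We use the following bounds of Davidson and Szarek (2001). For an $n\times r$ standard Gaussian matrix with $n\ge r$, each of the inequalities $\sigma_{\max}\le\sqrt n+\sqrt r+t$ and $\sigma_{\min}\ge\sqrt n-\sqrt r-t$ fails with probability at most $e^{-t^2/2}$.

Write $Q=W(W^TW)^{-1/2}$, where $W=\binom{W_1}{W_2}$ is standard Gaussian, and take $t=\sqrt r$. If $d\ge100r$, then with probability at least $1-2e^{-r/2}$,

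$$z_0\le\frac{\sigma_{\max}(W_1)}{\sigma_{\min}(W_2)}\le\frac{3\sqrt r}{\sqrt{d-r}-2\sqrt r}\le4\sqrt{r/d}.$$

The distance from a column of $W_1$ to the span of the others has the law of $|\mathcal N(0,1)|$. With probability at least $1-1/d$, all $r$ distances exceed $d^{-2}$, and then $\sigma_{\min}(W_1)\ge d^{-2}r^{-1/2}$. Also $\|W\|\le3\sqrt d$ with probability at least $1-e^{-r/2}$. On these events,

$$\min_ix_i\ge s\,\sigma_{\min}(W_1)/\|W\|\ge s/(3d^3).$$

This proves (8). ∎

### A.3 End of Proof of Theorem 4

Let $n=\|a\|$. Since $h_\sigma\le B_\sigma(1+n^2/\sigma^2)$,

$$n^3(V-U)\ge\int\sigma\left[\Big(1+\frac{\lambda}{\sigma^2}+\frac{\lambda}{n^2}+\frac{\sigma^2}{n^2}\Big)^{-3/2}-\Big(2+\frac{\sigma^2}{n^2}\Big)^{-3/2}\right]d\nu .$$

The range $\sigma^2<4\lambda$ contributes at least $-2\sqrt\lambda$. On the range $\sigma^2\ge4\lambda$, the bracket is nonnegative once $n^2\ge4\lambda$, and its limit as $n\to\infty$ is at least $(5/4)^{-3/2}-2^{-3/2}>0$. Since $\int\sigma\,d\nu=\infty$, Fatou's lemma shows that the right side tends to infinity. So there is $R_0=R_0(\nu,\lambda)$ such that $v\le u<0$ whenever $n\ge R_0$.

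Because $U,V,W\in[0,m]$, the factors $1+\eta u$ and $1+\eta v$ lie in $[1/2,3/2]$. Therefore $\|a_t\|\le\max(\|a_0\|,2R_0)$. On this ball,

$$u-v=\int\lambda\sigma^{-4}h_\sigma^{-3/2}d\nu$$

is bounded below by a positive constant independent of $d$. Finally, $z'/z\ge1+\frac23\eta(u-v)$, which gives geometric growth of the slope. ∎

## B LEMMAS

**Lemma 6.** *Consider the recursion (2), started with all $x_i>0$, with a constant step size $0<\eta\le1/(16Br)$. Let $\psi(t)=t-\lambda-\lambda\log(t/\lambda)\ge0$, and define*

$$p_i=\frac{y_i^2}{x_i^2},\qquad \Phi=\sum_i\log(1+p_i),\qquad \Psi_\mu=\sum_i\big(\psi(x_i^2)+\mu y_i^2\big),$$

$$L=\begin{cases}(\lambda+\Psi_{1-\lambda})\,\max_i(1+p_i),&\lambda\le1,\\[2pt](\lambda+\Psi_1)\exp\big(4B^{1+r/2}\Phi\big),&\lambda>1.\end{cases}$$

*Let $L_0$ and $\Phi_0$ be the initial values of $L$ and $\Phi$. Then $\|A_t\|^2\le2L_0$ for all $t$, $A_tA_t^T\to\Sigma^*$, and*

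$$\eta T\le C(1+\Phi_0)\big(B(1+2L_0)\big)^{r/2+3},$$

*where $C$ depends only on $\lambda$ and $\delta$.*

### B.1 Proof of Lemma 6

*Step 1: the angles decrease.* By (2), (3) and $\eta\le1/16$,

$$p_i'=p_i\Big(1-\frac{\eta w_i}{1+\eta u_i}\Big)^2\le p_i(1-\eta w_i).$$

Thus $\Delta\Phi\le-\eta\sum_iw_ip_i/(1+p_i)$. Since $y_i^2\le\|A\|^2p_i/(1+p_i)$, we get

$$\eta\sum_iw_iy_i^2\le-\|A\|^2\,\Delta\Phi.\tag{10}$$

*Step 2: a dissipation term.* Let $q_i=g_i/h_i\in(0,2]$, so that $g_iu_i=\alpha-\beta q_i$ and $\sum_i\log q_i=2\log(\beta/\alpha)$. Define

$$D=-\sum_i(g_i-h_i)u_i=\sum_i\big[\beta(q_i-1)-\alpha(1-1/q_i)\big].$$

On $(0,2]$ we have $1-1/q\le\log q$ and $q-1\ge\log q+(q-1)^2/4$. Also $(\beta-\alpha)\log(\beta/\alpha)\ge(\beta-\alpha)^2$, because $\alpha,\beta\le1$. Therefore

$$D\ge2(\beta-\alpha)^2+\frac\beta4\sum_i(q_i-1)^2.\tag{11}$$

Writing $g_iu_i=(\alpha-\beta)-\beta(q_i-1)$, we deduce that

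$$\sum_i g_i^2u_i^2\le8rD.\tag{12}$$

*Step 3: the change in $\Psi_\mu$.* The inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ gives

$$\Delta\psi(x_i^2)\le2\eta(x_i^2-\lambda)u_i+\eta^2(x_i^2+2\lambda)u_i^2 .$$

From $v_i=u_i-w_i$, $v_i^2\le2u_i^2+2w_i^2$ and $\eta w_i\le1$, we get

$$\Delta(y_i^2)\le2\eta y_i^2u_i+2\eta^2y_i^2u_i^2 .$$

Let $\mu\in[0,1]$. Since $x_i^2+2y_i^2+2\lambda\le2Bg_i^2$, (12) bounds the sum of the second-order terms in $\Delta\Psi_\mu$ by $16Br\eta^2D\le\eta D$. Using the identity in (3) for the first-order terms,

$$\Delta\Psi_\mu\le-\eta D+2\eta(\lambda-1+\mu)\sum_iy_i^2u_i.\tag{13}$$

*Step 4: $L$ decreases.* Since $\psi(t)\ge t/2-\lambda$, we have $x_i^2\le2(\lambda+\Psi_\mu)$ and $\|A\|^2\le2(\lambda+\Psi_1)$. Together with $x_i^2+y_i^2=x_i^2(1+p_i)$, this gives $\|A\|^2\le2L$ in both cases. We claim that $L'\le L-\eta D$.

If $\lambda\le1$, the last term of (13) vanishes for $\mu=1-\lambda$. The claim follows because $\max_i(1+p_i)$ is at least one and does not increase.

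If $\lambda>1$, put $K=B^{1+r/2}$. From $g_i\ge h_i/B$ we get $\lambda u_i\le\lambda\alpha/g_i\le Kw_i$. Then (13) with $\mu=1$ and (10) yield

$$\lambda+\Psi_1'\le(\lambda+\Psi_1)(1-4K\Delta\Phi)-\eta D\le(\lambda+\Psi_1)e^{-4K\Delta\Phi}-\eta D .$$

Multiplying by $e^{4K\Phi'}\ge1$ proves the claim.

*Step 5: convergence.* We now have $\|A_t\|^2\le2L_0$ and $\eta\sum_tD_t\le L_0$. With $\Lambda=B(1+2L_0)$, it follows that $h_i\le\Lambda$, $\beta\ge\Lambda^{-r/2}$ and $w_i\ge\lambda\Lambda^{-r/2-1}$. Summing (10) and (11) over time gives

$$\eta\sum_t\sum_i\big[(g_i-h_i)^2+y_i^2\big]\le4L_0\Lambda^{r/2+2}+\frac2\lambda L_0\Phi_0\Lambda^{r/2+1}.\tag{14}$$

The nonzero part of $AA^T-\Sigma^*$ is block diagonal, with blocks

$$\begin{pmatrix}x_i^2-\lambda&x_iy_i\\x_iy_i&y_i^2\end{pmatrix},\qquad x_i^2-\lambda=(g_i-h_i)+(\lambda-1)y_i^2.$$

By (14), these blocks tend to zero. Moreover, recovery has occurred as soon as the inner sum in (14) falls below a constant depending only on $\lambda$ and $\delta$. Each time $t<T$ therefore contributes at least that constant, and (14) gives the bound on $T$. ∎
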